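# A Note on How Many Constraints the OWL Norms Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim modeled the smooth ordered-weighted $\ell_1$ (OWL) norms on $\mathbb R^n$ with $n$ norm constraints and $O(n\log n)$ linear inequalities. We study how far these counts can fall when the norm constraints are smooth, strictly convex and of any dimension, and variables and equations are free.

For $1<p<\infty$ and every weight vector, we find the exact number of norm constraints needed. For distinct weights it is $\lfloor n/2\rfloor$, and this is attained with $O(n\log n)$ linear inequalities. If the weights are also positive, $\Omega(n\log n)$ inequalities are necessary with that many norm constraints.

For the ordinary OWL norm with distinct weights, and for the permutahedron, any formulation with $m$ linear inequalities and $c$ norm constraints has $m+c\log\log n=\Omega(n\log n)$. This extends Goemans' lower bound to second-order cones of unrestricted dimension.

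## 1 Introduction

The OWL norm [6, 7, 20] is a sparsity penalty that weights entries by their rank. For $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, it is $\sum_i w_i|x|^\downarrow_i$, where $|x|^\downarrow$ lists the magnitudes in decreasing order. It is the case $p=\infty$ of the *smooth OWL norm* [16, 17], whose unit ball is the convex hull of the atoms

$$\bigcup_{j=1}^n\big\{x:\ |\operatorname{supp}(x)|\le j,\ \|x\|_p=W_j^{-1/q}\big\},\qquad W_j=w_1+\dots+w_j,\quad \tfrac1p+\tfrac1q=1 .$$

Lim [14] gave sorting network formulations of these norms and of the $k$-support norm [2]. The $k$-support formulation has one $\ell_p$ constraint, while the OWL formulation has $n$ of them and $O(n\log n)$ linear inequalities. Lim's experiments identify the $\ell_p$ constraints as a major cost in preprocessing. We ask whether a better formulation could remove most of them, or could use large cones in place of the sorting network.

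Call $i\in[n-1]$ a *descent* if $w_i>w_{i+1}$. Let $\nu(w)$ be the largest number of descents no two of which are consecutive. We prove the following for formulations with $m$ linear inequalities and $c$ norm constraints.

- For $1<p<\infty$, the least possible $c$ is exactly $\nu(w)$, however large $m$ is. It is attained with $m=O(n\log n)$ (Proposition 2.1 and Theorem 3.2). For distinct weights, $\nu(w)=\lfloor n/2\rfloor$.
- For $1<p\le\infty$, distinct positive weights and $c\le n$, we have $m+c\ge\log((n-c)!)$ (Theorem 4.1). For such weights and $p<\infty$, our formulation is thus exactly optimal in $c$ and, given $c$, optimal in the order of $m$.
- For $p=\infty$, distinct weights and any $c$, we have $m+c\log\log n=\Omega(n\log n)$ (Theorem 4.2). The same holds for $p=2$ with second-order cones and suitable OSCAR weights (Corollary 4.3).

**Earlier lower bounds.** Goemans [11] proved that linear formulations of the permutahedron need $\Omega(n\log n)$ inequalities by counting faces. That count breaks down with even one second-order cone, which has infinitely many faces. Fawzi and Safey El Din [10] and Bhardwaj [5] bound the number of vertices of a semidefinite lift. Their bounds depend on its order, so they do not apply when dimension is free.

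The face-chain bound of Gouveia, Parrilo and Thomas [12] ignores dimension, but here it gives only $m+c=\Omega(n)$. Section 3 refines it so that linear inequalities contribute nothing. Section 4 uses the factorization method of Yannakakis [19] and of [12]. Zero patterns of conic factorizations were used by Fawzi [8], Averkov [3] and Saunderson [18] to show that certain lifts do not exist. We know of no earlier count of the cones that these norms need, nor of a superlinear bound for the permutahedron with cones of unrestricted dimension.

**Preliminaries.** Logarithms are in base 2. Write $\|\cdot\|$ for the smooth OWL norm and $K=\{(x,\lambda):\|x\|\le\lambda\}$. Maximizing over the atoms shows that the dual unit ball is

$$D=\Big\{y:\ \sum\nolimits_{i\le j}(|y|^\downarrow_i)^q\le W_j\ \text{ for all } j\in[n]\Big\}. \tag{1}$$

A *norm cone* is the epigraph of a norm, in any dimension, that is strictly convex and differentiable away from $0$. Examples are the $\ell_r$ cones for $1<r<\infty$. The dual of a norm cone is a norm cone, and the nonzero proper faces of a norm cone are rays. Hence:

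> (R) The vectors in a norm cone that are orthogonal to a given nonzero vector of the dual cone lie on a single ray.

An *$(m,c)$-formulation* of $K$ is a description

$$K=\{\pi z:\ Az\in C\},\qquad C=\mathbb R^m_+\times C_1\times\dots\times C_c, \tag{2}$$

with $\pi,A$ linear and each $C_t$ a norm cone. The vector $z$ ranges over a linear space of any finite dimension, so equations are free. An affine formulation of a bounded set can be homogenized with one extra inequality.

We use the following standard fact (compare [12]).

**Lemma 1.1.** *An $(m,c)$-formulation of a cone $K$ can be replaced by an $(m',c')$-formulation, with $c'\le c$, $m'+c'\le m+c$ and norm cones among the original ones, for which*
$$K^*=\{y:\ \pi^{\top}y=A^{\top}u\text{ for some }u\in C^*\}.$$

*Proof.* Suppose no feasible $z$ is mapped into the interior of some factor. Then the image of the feasible set lies in a proper face of that factor. If the factor is a half-line, replace it by an equation. If it is a norm cone, replace it by equations and at most one inequality. When no such factor remains, a sum of feasible points is strictly feasible, and conic duality gives the formula. ∎

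## 2 Extended Formulations via Thresholding

We model the dual cone $K^*$ and then apply Lemma 1.1. Throughout this section $1<p<\infty$.

The idea is that one norm constraint can enforce several of the inequalities in (1). For $n=3$ and $p=2$, the two conditions $s_1^2+s_2^2\le W_2$ and $s_1^2+s_2^2+s_3^2\le W_3$ on $s\ge0$ are equivalent to
$$s_1^2+s_2^2+\max(s_3,\sqrt{w_3})^2\le W_3 .$$
This resembles the classical test for majorization by thresholds [15]. To keep the cones small, we would like each one to pass its partial sum to the next, but thresholding distorts that sum. Passing on the minimum as well as the maximum makes the distortion a known constant.

**The constraints.** If $w$ has no descent, then $D$ is a cube and no norm constraint is needed. Otherwise let $i_1$ be the first descent, and let $i_{t+1}$ be the first descent that is at least $i_t+2$. Say this produces $i_1,\dots,i_g$, so $g\le\nu(w)$. Put $i_{g+1}=n$ and
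$$I_0=\{1,\dots,i_1\},\qquad I_t=\{i_t+2,\dots,i_{t+1}\},\qquad E_t=\sum\nolimits_{i\in I_1\cup\dots\cup I_{t-1}}w_i .$$
The weights are constant on each $I_t$. Consider the system

$$w_1^{1/q}\mu\ge s_1\ge\dots\ge s_n\ge0 \tag{3}$$
$$s_i^+\ge s_i,\quad s_i^+\ge w_i^{1/q}\mu,\quad s_i^++s_i^-=s_i+w_i^{1/q}\mu\qquad\text{for } i\in I_1\cup\dots\cup I_g \tag{4}$$
$$\gamma_1\ge\|(s_{I_0},\,s_{i_1+1},\,s^+_{I_1})\|_q \tag{5}$$
$$\gamma_t\ge\|(\gamma_{t-1},\,s^-_{I_{t-1}},\,s_{i_t+1},\,s^+_{I_t})\|_q\qquad\text{for } 2\le t\le g \tag{6}$$
$$\gamma_t\le(W_{i_{t+1}}+E_t)^{1/q}\mu\qquad\text{for } t\in[g] \tag{7}$$

We claim that a sorted nonnegative $s$ extends to a solution exactly when $s\in\mu D$. The case $\mu=0$ is immediate, so let $\mu=1$ and write $P_j=\sum_{i\le j}s_i^q$.

The inequalities $P_j\le W_j$ for $j\in I_0$ are together equivalent to $s_1\le w_1^{1/q}$. On $I_t$ the differences $s_i^q-w_i$ are nonincreasing. So the inequalities $P_j\le W_j$ for $i_t+1\le j\le i_{t+1}$ are together equivalent to

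$$P_{i_t+1}+\sum\nolimits_{i\in I_t}\max(s_i^q,w_i)\le W_{i_{t+1}}. \tag{8}$$

By convexity, (4) implies $(s_i^+)^q+|s_i^-|^q\ge s_i^q+w_i$. Induction on $t$, using (5) and (6), then gives
$$\gamma_t^q\ \ge\ P_{i_t+1}+\sum\nolimits_{i\in I_t}\max(s_i^q,w_i)+E_t .$$
Equality holds if $s_i^+=\max(s_i,w_i^{1/q})$ for all $i$ and (5), (6) are tight. Thus (4)–(7) are solvable exactly when (8) holds for all $t$, which proves the claim.

**Removing the ordering.** This step follows [11, 13, 14]. Take a sorting network with $O(n\log n)$ comparators [1]. For a comparator with inputs $\alpha,\alpha'$ and outputs $\beta,\beta'$, impose $\beta\ge\alpha$, $\beta\ge\alpha'$ and $\beta+\beta'=\alpha+\alpha'$. Let the network have output $s$ and input $v$, and require $-v\le y\le v$.

Any feasible $v$ is a convex combination of permutations of $s$, so $y\in\mu D$. Conversely, if $y\in\mu D$, running the network on $v=|y|$ gives a solution. We have modeled $K^*$, and Lemma 1.1 turns this into a formulation of $K$ with $\ell_p$ cones of the same dimensions.

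**Proposition 2.1.** *For $1<p<\infty$, the cone $K$ has a formulation with $O(n\log n)$ linear inequalities and at most $\nu(w)$ $\ell_p$ constraints, which have at most $2n$ entries inside their norms in total. For distinct weights there are at most $\lfloor n/2\rfloor$ such constraints, each with at most four entries.*

## 3 Lower Bounds via Branching Faces

A linear inequality can help to lengthen a chain of faces, but it offers only finitely many ways to do so. We therefore look for chains that can be continued in infinitely many ways at every step.

Say that a closed convex cone has *cost at most $h$* if there is a map $\eta$ from its faces to $\{0,\dots,h\}$ with two properties:

1. $\eta(G)\le\eta(F)$ whenever $G\supseteq F$.
2. For each $F$, equality holds for only finitely many $G\supseteq F$.

A half-line has cost $0$. A norm cone has cost at most $1$: put $\eta=1$ on $\{0\}$ and $\eta=0$ elsewhere. The same map works for any pointed cone in $\mathbb R^3$, such as the exponential and power cones, since a ray lies in at most two two-dimensional faces. The $r\times r$ semidefinite cone has cost at most $r-1$, using $\eta=\max(r-1-\text{rank},0)$. Faces of a product are products of faces, so the cost of a product is at most the sum of the costs.

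**Lemma 3.1.** *Let $M=\{\pi z:Az\in C\}$, where $C$ has cost at most $h$. Let $\Theta_1,\dots,\Theta_\nu$ be infinite sets. Suppose that for $\theta\in\prod_t\Theta_t$ we have $\varphi(\theta)\in M^*$ and points $\xi_t(\theta_1,\dots,\theta_t)\in M$ such that, for all $t$ and all $\theta_t'\ne\theta_t$,*
$$\langle\varphi(\theta),\xi_t(\theta_1,\dots,\theta_t)\rangle=0,\qquad \langle\varphi(\theta),\xi_t(\theta_1,\dots,\theta_{t-1},\theta'_t)\rangle>0 .$$
*Then $h\ge\nu$.*

*Proof.* Choose a feasible preimage $z_t(\theta_1,\dots,\theta_t)$ of each point $\xi_t$. Put $\bar z=z_1+\dots+z_t$, and let $F_t(\theta_1,\dots,\theta_t)$ be the smallest face of $C$ containing $A\bar z$. Then $F_t\supseteq F_{t-1}$, where $F_0$ is the smallest face of $C$.

Fix $\theta_1,\dots,\theta_{t-1}$. We claim that different values $\theta_t\neq\theta_t'$ give different faces $F_t$. Otherwise $z'=z_t(\theta_1,\dots,\theta_{t-1},\theta'_t)$ satisfies $Az'\in F_t(\theta_1,\dots,\theta_t)$. Then $A(\bar z-\epsilon z')\in C$ for some $\epsilon>0$, so $\pi(\bar z-\epsilon z')\in M$. But $\varphi(\theta)$ is negative at this point, for any completion $\theta$ of $\theta_1,\dots,\theta_t$. This is a contradiction.

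Since $\Theta_t$ is infinite, some $\theta_t$ gives $\eta(F_t)<\eta(F_{t-1})$. Choosing $\theta_1,\dots,\theta_\nu$ in turn yields $h\ge\eta(F_0)\ge\nu$. ∎

**Theorem 3.2.** *For $1<p<\infty$, the least number of norm constraints in a formulation of $K$ is $\nu(w)$. The lower bound still holds if we allow pointed three-dimensional cones, each counted once, and matrix inequalities of order $r$, each counted $r-1$ times.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound, take descents $i_1<\dots<i_\nu$, no two consecutive, with $\nu=\nu(w)$. Let $\Theta_t=[0,(w_{i_t}-w_{i_t+1})/2]$.

Obtain $\omega=\omega(\theta)$ from $w$ by moving $\theta_t$ from entry $i_t$ to entry $i_t+1$, for every $t$. Then $\omega$ is nonincreasing. Its $j$th partial sum is at most $W_j$, with equality at each $j=i_t+1$. So $y=\omega^{1/q}$ lies in $D$, and $\varphi(\theta):(x,\lambda)\mapsto\lambda-\langle x,y\rangle$ is nonnegative on $K$.

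For $j=i_t+1$, define
$$\xi_t=\big((\omega_1^{1/p},\dots,\omega_j^{1/p},0,\dots,0),\ W_j\big).$$
This is $W_j$ times (an atom, $1$), so it lies in $K$. It depends only on $\theta_1,\dots,\theta_t$. If $\omega'$ is obtained from $\omega$ by replacing $\theta_t$ with $\theta'_t$, then
$$\langle\varphi(\theta),\xi_t(\theta_1,\dots,\theta_{t-1},\theta_t')\rangle=\sum_{i\le j}\Big(\frac{\omega'_i}{p}+\frac{\omega_i}{q}-(\omega'_i)^{1/p}\omega_i^{1/q}\Big).$$
By the weighted AM–GM inequality, this is zero if $\theta'_t=\theta_t$ and positive otherwise. Lemma 3.1 applies. ∎

**Why the earlier formulation needs more.** In Lim's formulation the weights appear in just one linear inequality. The other constraints describe the cone
$$M=\Big\{(x,b):\ b\ge0,\ x\in\sum\nolimits_j b_jB_j\Big\},$$
where $B_j$ is the convex hull of the $j$-sparse unit $\ell_p$ vectors. Within that approach the count is already essentially optimal.

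**Proposition 3.3.** *For $1<p<\infty$, every formulation of $M$ has at least $n-1$ norm constraints.*

*Proof.* Let $y_1=1$ and $y_{t+1}=\theta_t\in(\frac1{t+2},\frac1{t+1})$ for $t\in[n-1]$. The functional $\varphi(\theta)=\sum_jb_j\|(y_1,\dots,y_j)\|_q-\langle x,y\rangle$ is nonnegative on $M$. Let $\xi_t$ have $b$ equal to the $(t+1)$st unit vector, and $x$ equal to the unit $\ell_p$ vector in the direction of $(y_1^{q-1},\dots,y_{t+1}^{q-1},0,\dots,0)$. The equality case of Hölder's inequality gives the hypotheses of Lemma 3.1. ∎

## 4 Lower Bounds via Slack Factorizations

We now count linear inequalities. Each bound in this section for $(m',c')$ implies the same bound for $(m,c)$, so we may assume the conclusion of Lemma 1.1. Choose a preimage $z$ for each $(x,\lambda)\in K$ and a multiplier $u$ for each $(-y,1)$ with $y\in D$. Expanding $\langle u,Az\rangle$ gives

$$\lambda-\langle x,y\rangle=\sum_{r=1}^m\alpha_r(y)\,\beta_r(x,\lambda)+\sum_{t=1}^c\langle u_t(y),a_t(x,\lambda)\rangle, \tag{9}$$

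where $\alpha_r,\beta_r\ge0$, $u_t\in C_t^*$ and $a_t\in C_t$. Every term is nonnegative, so all terms vanish when the left side does.

The *pattern* of $y$ records which $\alpha_r(y)$ and which $u_t(y)$ are zero. There are at most $2^{m+c}$ patterns. For $y$ with distinct entries, $T_j(y)$ denotes the set of positions of its $j$ largest entries.

**Theorem 4.1.** *Let $1<p\le\infty$ and $w_1>\dots>w_n>0$. Every $(m,c)$-formulation of $K$ with $c\le n$ has $m+c\ge\log((n-c)!)$.*

*Proof.* The $n!$ permutations of $w^{1/q}$ lie in $D$. Fix one of them, $y$. Let $x_j$ have entries $y_i^{q-1}$ on $T_j(y)$ and zeros elsewhere. Then $(x_j,W_j)\in K$ and $\langle x_j,y\rangle=W_j$. Also $x_1,\dots,x_n$ form a basis.

Let $y'$ be a permutation with the same pattern as $y$, and apply (9) to $y'$ and $(x_j,W_j)$. The linear terms vanish because they vanish for $y$. So do the terms with $u_t(y)=0$. For each other $t$, (R) gives a vector $\rho_t$ and scalars $\kappa_{tj}$, independent of $y'$, with $a_t(x_j,W_j)=\kappa_{tj}\rho_t$ for all $j$. Hence
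$$W_j-\langle x_j,y'\rangle=\sum\nolimits_t\kappa_{tj}\langle u_t(y'),\rho_t\rangle\qquad\text{for all } j.$$

It follows that all such $y'$ lie in an affine subspace of dimension at most $c$. A point of this subspace is determined by some fixed $c$ of its coordinates, so the subspace contains at most $n!/(n-c)!$ permutations. Therefore $2^{m+c}\ge(n-c)!$. ∎

At $c=\lfloor n/2\rfloor$ this gives $m\ge\frac n2\log n-O(n)$, matching the order of Proposition 2.1. The bound says nothing once $c$ reaches $n$. For the ordinary OWL norm we can go further by applying a rank argument at every scale.

**Theorem 4.2.** *Let $p=\infty$, let the weights be distinct, and let $k=\lfloor\log n\rfloor$. Every $(m,c)$-formulation of $K$ satisfies*
$$m+c\log(2k+8)\ \ge\ 2^{k}(k-9)/4. \tag{10}$$
*The same holds for every $(m,c)$-formulation of the cone over the permutahedron.*

*Proof.* For $S\subseteq[n]$ we have $(\mathbf 1_S,W_{|S|})\in K$. So for every permutation $y$ of $w$, (9) reads

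$$W_{|S|}-y(S)=\sum\nolimits_r\alpha_r(y)\beta_r(S)+\sum\nolimits_t\langle u_t(y),a_t(S)\rangle, \tag{11}$$

where $y(S)=\sum_{i\in S}y_i$. A formulation of the cone over the permutahedron also yields (11), with the roles of $C$ and $C^*$ exchanged. We use only (11) from now on.

By fixing the last $n-2^k$ entries of $y$ and taking $S\subseteq[2^k]$, we may assume $n=2^k$. We may also assume $k\ge 10$. Put $h=\lfloor k/2\rfloor$.

*Step 1: scales and labels.* For $0\le j\le h$ let
$$\mathcal P_j(y)=\{T_{in/2^j}(y):1\le i\le2^j\}.$$
These families increase with $j$, and (11) vanishes for $S\in\mathcal P_j(y)$. The chain $\mathcal P_j(y)$ cuts $[n]$ into $2^j$ ordered blocks.

For $j\ge1$, let $b_j(y)\in\{0,1\}^n$ indicate the union of the odd-numbered blocks. This vector lies in the span of $\{\mathbf 1_S:S\in\mathcal P_j(y)\}$. Knowing $\mathcal P_j(y)$ is the same as knowing $b_1(y),\dots,b_j(y)$.

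Let $\sigma_t(y)$ be the least $j\le h$ such that $a_t(S)\ne0$ for some $S\in\mathcal P_j(y)$, or $\infty$ if there is none. Label $y$ by its pattern together with $(\sigma_t(y))_t$. There are at most $2^m(k+4)^c$ labels.

Let $Z$ be a largest class of permutations sharing a label. Since $n!\ge(n/4)^n$,
$$\log|Z|\ge nk-\Delta,\qquad\text{where }\Delta=m+c\log(k+4)+2n .$$
Let $r_j$ be the number of $t$ with $\sigma_t=j$ on $Z$. Then $\sum_jr_j\le c$.

*Step 2: a rank bound at each scale.* For $y\in Z$ and $1\le j\le h$, define
$$V_j(y)=\operatorname{span}\{y'-y:\ y'\in Z,\ \mathcal P_j(y')=\mathcal P_j(y)\},$$
$$U_j(y)=\operatorname{span}\{b_j(y''):\ y''\in Z,\ \mathcal P_{j-1}(y'')=\mathcal P_{j-1}(y)\}.$$
We claim that

$$\dim U_j(y)+\dim V_j(y)\le n+r_j. \tag{12}$$

Take $y'$ and $y''$ as in these definitions, and take $S\in\mathcal P_j(y'')$. All terms of (11) vanish for the pair $(y'',S)$. Consider the terms for the pair $(y',S)$.

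- The linear terms vanish, because $y'$ and $y''$ have the same pattern.
- If $\sigma_t>j$, then $a_t(S)=0$.
- If $\sigma_t<j$, some $S_0\in\mathcal P_{j-1}(y)$ has $a_t(S_0)\ne0$. Both $u_t(y')$ and $u_t(y'')$ are orthogonal to $a_t(S_0)$, so by (R) they lie on one ray. They are both zero or both nonzero. Hence this term vanishes for $y'$, as it does for $y''$.
- If $\sigma_t=j$, some set in $\mathcal P_j(y)$ has $a_t\ne0$. By (R), $u_t(y')=\gamma_t(y')\rho_t$ for a scalar $\gamma_t(y')$ and a vector $\rho_t$ that depends only on $\mathcal P_j(y)$.

Subtracting the resulting identities for $y'$ and for $y$ gives
$$\langle y'-y,\mathbf 1_S\rangle=\sum\nolimits_{t:\,\sigma_t=j}\big(\gamma_t(y)-\gamma_t(y')\big)\,\langle\rho_t,a_t(S)\rangle .$$
The vectors $\mathbf 1_S$ that occur here span a space containing $U_j(y)$. So the inner product between $V_j(y)$ and $U_j(y)$ has rank at most $r_j$. For any two subspaces of $\mathbb R^n$, this rank is at least the sum of their dimensions minus $n$. This proves (12).

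*Step 3: both spaces are large on average.* Let $y$ be uniform on $Z$, and let $H$ denote entropy.

Given $\mathcal P_j$, the vector $y$ is determined by $\dim V_j$ of its coordinates, each of which has at most $2^{k-j}$ possible values. Since $H(\mathcal P_j)\le nj$,
$$(k-j)\,\mathbb E\dim V_j\ \ge\ H(y\mid\mathcal P_j)\ \ge\ n(k-j)-\Delta .$$
As $k-j\ge h$, summing over $j\in[h]$ gives $\sum_j\mathbb E\dim V_j\ge nh-\Delta$.

A subspace of dimension $d$ contains at most $2^d$ zero-one vectors. Since $H(y\mid\mathcal P_h)\le n(k-h)$,
$$\sum\nolimits_{j\in[h]}\mathbb E\dim U_j\ \ge\ \sum\nolimits_{j\in[h]}H(b_j\mid\mathcal P_{j-1})\ =\ H(\mathcal P_h)\ \ge\ nh-\Delta .$$

Averaging (12) and summing over $j$ now gives $c\ge nh-2\Delta$. With $h\ge(k-1)/2$, this implies (10). ∎

**Transferring the bound to $p=2$.** When the weights are nearly equal, the slacks of the smooth norm approximate those of the permutahedron after rescaling. The compactness argument below is modeled on the proof that semidefinite rank is lower semicontinuous [9].

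**Corollary 4.3.** *Let $p=2$. For each $n$ and all sufficiently small $\epsilon>0$, take the OSCAR weights $w_i=1+\epsilon(n-i)$. Then every formulation of $K$ with $m$ linear inequalities and $c$ second-order cones satisfies (10).*

*Proof.* Let $\bar w_i=n-i$, with partial sums $\bar W_j$. For a permutation $\bar y$ of $\bar w$, apply (9) to $y_i=\sqrt{1+\epsilon\bar y_i}$ and $(x,\lambda)=(\mathbf 1_S,\sqrt{|S|W_{|S|}})$. As $\epsilon\to0$,
$$\frac2\epsilon\big(\lambda-\langle x,y\rangle\big)\ \longrightarrow\ \bar W_{|S|}-\bar y(S).$$

Suppose that (10) fails along a sequence $\epsilon\to0$. Only finitely many pairs $(m,c)$ violate it, so we may assume the pair is constant. Each rescaled term of (9) is then a bounded nonnegative matrix indexed by $(\bar y,S)$. Along a subsequence, the linear terms converge to nonnegative matrices of rank at most one.

Consider a cone term, and let $e$ be the unit vector on the axis of its cone. If $\sum_yu_t(y)$ is interior, apply a cone automorphism that sends this sum to $e$, and apply its inverse adjoint to the $a_t(S)$. Otherwise the term has rank at most one, and we can refactor it using multiples of $e$ so that again $\sum_yu_t(y)=e$.

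Now the $u_t(y)$ are bounded. So are the $a_t(S)$, because $\langle e,a_t(S)\rangle$ is a column sum. A rotation about the axis places all these vectors in a dimension that depends only on $n$, so they converge along a further subsequence. The limit is a factorization (11) that violates (10), contradicting the proof of Theorem 4.2. ∎

## 5 Observations and Remaining Gaps

- With $d$ distinct weight values and $1<p<\infty$, the number of norm constraints needed lies between $\lceil(d-1)/2\rceil$ and $d-1$, independently of $n$. Two weight levels need a single cone, just as the $k$-support norm does.
- Batcher's network [4] gives the same norm constraints as Proposition 2.1 with $O(n\log^2n)$ linear inequalities. We have not run timing experiments.
- In the settings of Theorem 4.2 and Corollary 4.3, any formulation with $o(n\log n/\log\log n)$ cones needs $\Omega(n\log n)$ linear inequalities. This includes Lim's formulation. For the total $m+c$, a factor of $\log\log n$ remains between the upper and lower bounds.
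- For $1<p<\infty$ and $c\ge n$, our only superlinear bound is Corollary 4.3. Other weights remain open in this range.
- We have not determined whether the $k$-support norm with $k=n/2$ can be modeled with one cone and $O(n)$ linear inequalities.

## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. An O(n log n) sorting network. In *STOC*, 1983.

[2] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the k-support norm. In *NIPS*, 2012.

[3] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

[4] K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, 1968.

[5] A. Bhardwaj. Rank-sensitive vertex bounds for semidefinite lifts. arXiv:2610.04498, 2026.

[6] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 9, 2015.

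[7] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64, 2008.

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019.

[9] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Math. Program.*, 153, 2015.

[10] H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[11] M. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.*, 153, 2015.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[13] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Facets of Combinatorial Optimization*. Springer, 2013.

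[14] C. H. Lim. A note on extended formulations for cardinality-based sparsity. In *10th NIPS Workshop on Optimization for Machine Learning*, 2017.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[16] G. Obozinski and F. Bach. A unified perspective on convex structured sparsity: Hierarchical, symmetric, submodular norms and beyond. Technical report, 2016.

[17] R. Sankaran, F. Bach, and C. Bhattacharyya. Identifying groups of strongly correlated variables through smoothed ordered weighted L1-norms. In *AISTATS*, 2017.

[18] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43, 1991.

[20] X. Zeng and M. A. T. Figueiredo. The ordered weighted ℓ1 norm: Atomic formulation, projections, and algorithms. arXiv:1409.4271, 2014.
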